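# Identifiable Dimensionality Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods for state space models are used to reconstruct multidimensional latent dynamics from a single noisy channel. This presumes that the distribution of the channel determines the dynamics. Delay embedding theorems do not give this when the dynamics are noisy, and identifiability theorems for deep sequential models typically need at least as many channels as latent coordinates. We prove identifiability for a nonparametric class of discrete-time models: a stable linear system plus saturating nonlinearities in the transition and the emission. The class contains every continuous system on a bounded region, suitably extended, as well as radial basis function models and clipped recurrent networks. Assume that the linear part is minimal and that the nonlinearity is not of one explicit degenerate form. Then the law of $8d$ consecutive scalar observations determines the $d$-dimensional transition, the emission and both noise covariances, up to an affine change of coordinates. Neither the nonlinearity nor the sensor needs to be generic, smooth or injective. The proof shows that the observation law determines what would have been observed had the nonlinearity acted at a single time step. A counterexample shows that the degenerate form must be excluded.

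## 1 Introduction

A recording often has fewer coordinates than the system that produced it. Moretti et al. (2019) call the recovery of such a system *dimensionality expansion*. They fit a nonlinear Gaussian state space model to the voltage of a Fitzhugh-Nagumo neuron with their Particle Smoothing Variational Objective (SVO), and obtain a planar phase portrait that resembles the true one. Their work improves the objective, but even the exact likelihood can only match the distribution of the data. Whether the recovered portrait means anything therefore depends on a prior question: must two models with the same one-dimensional observation law have the same hidden dynamics?

We make three contributions.

- **Nonparametric Identifiability:** We answer the question for saturating models under explicit conditions on the true model (Theorem 1). The competing model may be any saturating model of no larger dimension. Both initial laws are unknown, so the result covers repeated trials and a single stationary recording.

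- **A Freezing Principle:** If two models have the same observation law, they keep it when their nonlinearities are replaced by suitable limits at infinity (Theorem 2). This allows one time step to be examined in isolation, using passive observations only.

- **Scope and Counterexamples:** We verify the conditions for every nonzero nonlinearity of bounded support and for broad families of networks (Proposition 1). We also construct two models that produce identical observations and are not affinely conjugate (Proposition 2).

## 2 Preliminaries

**State Space Models.** Let $z_t\in\mathbb R^d$ and $x_t\in\mathbb R$ satisfy
$$
z_{t+1}=\psi(z_t)+\varepsilon_t,\qquad x_t=\upsilon(z_t)+\eta_t. \tag{1}
$$
Here $\varepsilon_t\sim\mathcal N(0,Q)$ with $Q\succ0$, and $\eta_t\sim\mathcal N(0,\Gamma)$ with $\Gamma\ge0$. The noises and $z_1$ are independent. Primes refer to a second model.

**Saturating Nonlinearities.** A function of $R$ is *negligible* if it is $O(e^{-LR})$ as $R\to\infty$ for every $L$. A bounded continuous function $h$ on $\mathbb R^d$ is *saturating* if for every $m\in\mathbb R^d$ there are a function $h^m$ and a number $\rho>0$ such that
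$$
\sup_{|z|\le\rho R}|h(z+Rm)-h^m(z)|\quad\text{is negligible.} \tag{2}
$$
In particular $h^0=h$. The following functions are saturating:

- continuous functions of bounded support, and Gaussian radial basis functions;
- units $\sigma(w\cdot z+b)$, where $\sigma$ is erf, hard tanh or a clipped ReLU;
- Lipschitz functions of finitely many saturating functions.

A deep network is therefore saturating as soon as its first layer is, provided the later layers are Lipschitz. Condition (2) places no restriction on $h$ in any bounded region.

We call the model (1) *saturating* if
$$
\psi(z)=Az+f(z),\qquad \upsilon(z)=Cz+g(z),
$$
where $A$ is stable (spectral radius below one), the *nonlinearity* $h=(f,g)$ is saturating, and $\mathbb E e^{L|z_1|}<\infty$ for all $L$. The class is closed under affine changes of latent coordinates. It allows Gaussian, bounded and stationary initial laws. For stable $A$, it contains the radial basis function models of Ghahramani and Roweis (1999) and noisy versions of the clipped recurrent networks of Hess et al. (2023).

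**The Linear Part.** Let $(Z_t,X_t)$ be the stationary Gaussian process obtained by setting $h=0$. Its state covariance solves $P=APA^\top+Q$. The autocovariances of $X$ are $r_0=CPC^\top+\Gamma$ and $r_k=CA^kPC^\top$ for $k\ge1$. The linear part is *minimal* if
$$
\det\,(r_{i+j})_{i,j=1}^d\ne0. \tag{3}
$$
This is the usual rank condition of realization theory, together with invertibility of $A$.

**Cascades.** We call $h$ a *cascade* if there are linear coordinates $z=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$, with $0<k<d$, in which
$$
h(u,v)=F(u)+G\big(v+K(u)\big) \tag{4}
$$
for bounded continuous $F,G,K$. A cascade is thus assembled from functions of fewer than $d$ variables.

## 3 Identifiable Dimensionality Expansion

**Overview.** Tilting the observation law by $e^{R\,\tau\cdot x}$ displaces the hidden state at time $s$ by about $Rm_s$, where $m_s$ is linear in $\tau$. For large $R$ the nonlinearity saturates wherever $m_s\neq0$ and stays intact wherever $m_s=0$. The error is so small that a uniqueness theorem for entire functions turns this approximation into an exact identity at $R=0$. We choose tilts that leave one time step intact, and read the nonlinearity off that step.

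**Main Result.**

**Theorem 1.** *Consider a saturating model of dimension $d$ with minimal linear part. Assume that either*

*(i) $h$ is neither constant nor a cascade, or*

*(ii) $h$ is a function of $Cz$.*

*Let a second saturating model of dimension $d'\le d$ have the same law of $x_{1:8d}$. Then $d'=d$, $\Gamma'=\Gamma$, and there is an invertible affine map $T(z)=Bz+b$ such that*
$$
\psi\circ T=T\circ\psi',\qquad \upsilon\circ T=\upsilon'.
$$
*In case (i), moreover, $Q=BQ'B^\top$.*

*Proof outline.* The full proof is in Appendices B and C. The quadratic growth of the log moment generating function identifies $A$, $C$ and $\Gamma$. Theorem 2 below then reduces the first model to one with a single nonlinear step. In the second model the same operation leaves at most $d$ nonlinear directions, which may be spread over several steps. We show that the two reduced models have the same noise-free response. If the directions occupy several steps, $h$ is a cascade. If they fill one step, the nonlinearities agree. ∎

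Unobserved coordinates can always be appended to a model, so the restriction $d'\le d$ is necessary. The theorem identifies $d$ as the smallest dimension that fits the data. The map $T$ carries the fixed points, cycles, attractors and basins of $\psi'$ to those of $\psi$.

**Freezing the Nonlinearity.** In this paragraph a model may have a different saturating nonlinearity $h_s=(f_s,g_s)$ at each time $s=1,\dots,n$. For $\tau\in\mathbb R^n$ define
$$
p_{n+1}=0,\quad p_s=A^\top p_{s+1}+C^\top\tau_s,\qquad m_1=0,\quad m_{s+1}=Am_s+Qp_{s+1}. \tag{5}
$$
We call $\tau$ *null* if $p_1=0$. To *freeze* the model along a null $\tau$ is to replace every $h_s$ by $h_s^{m_s(\tau)}$, leaving everything else unchanged.

**Theorem 2.** *Let two saturating models, of any dimensions, have the same law of $x_{1:n}$, and let $\tau$ be null for both. Then $\operatorname{Var}(\tau\cdot X_{1:n})=\operatorname{Var}(\tau\cdot X'_{1:n})$. The two models frozen along $\tau$ are saturating and again have the same law of $x_{1:n}$.*

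*Proof.* See Appendix A. ∎

## 4 Scope of the Conditions

The hypotheses of Theorem 1 can be checked for a given model. Consider a network
$$
h(z)=\Phi\big(\sigma_1(w_1\cdot z),\dots,\sigma_N(w_N\cdot z)\big), \tag{6}
$$
with $\Phi$ Lipschitz, $\sigma_i$ saturating and $w_i\ne0$. Call unit $i$ *active* if $h^m$ is nonconstant for some $m$ orthogonal to $w_i$ and to no other weight vector. With one hidden layer and pairwise nonparallel weights, every nonconstant unit with nonzero output weight is active.

**Proposition 1.**

*(a) For fixed $Q$ and $C\ne0$, almost every stable $A$ gives a minimal linear part. If $d=2$, every stable $A$ with nonreal eigenvalues does.*

*(b) Every nonzero $h$ that vanishes at infinity satisfies (i).*

*(c) For $d\ge2$, the network (6) satisfies (i) if it has $d+1$ active units, any $d$ of whose weight vectors are linearly independent.*

Some cascades can be postponed by one time step without any observable effect.

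**Proposition 2.** *Suppose $e\in\mathbb R^d$ satisfies $Ce=0$ and $\zeta\cdot Ae\ne0$, where $\zeta=Q^{-1}e$. Consider a stationary saturating model.*

*(a) Let $f(z)=u\,\sigma(\zeta\cdot Az)$ and $g=0$, with $Cu\ne0$ and $\sigma$ saturating and nonconstant. Then a saturating model of dimension $d$ with a non-affine emission generates the same observation process. The two models are not affinely conjugate.*

*(b) Let $h$ be a function of $Cz$. Then a model with the same $\psi,\upsilon$ and with $Q'\ne Q$ generates the same observation process.*

Both propositions are proved in Appendix D. When $d\ge2$, a suitable $e$ exists for almost every $A$. Hence Theorem 1 is false if all cascades are admitted, and its conclusion about $Q$ does not extend to case (ii).

## 5 Related Work

Takens (1981) and Sauer, Yorke and Casdagli (1991) reconstruct deterministic dynamics from a generic scalar observable. The extension to random forcing by Stark et al. (2003) gives a reconstruction that depends on the realized noise sequence. Wieck-Sosa and Shalizi (2026) allow process noise and study how many random features identify a finitely parameterized family. For linear Gaussian models, recovery of $(A,C)$ is classical (Ho and Kalman 1966), as is the non-uniqueness of $Q$ (Anderson 1969; Faurre 1976). The second half of our Lemma 2 is the standard realization argument, and Proposition 2(b) is a nonlinear instance of that non-uniqueness.

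Identifiability results for deep latent variable models mostly assume an injective or weakly injective emission (Khemakhem et al. 2020; Hälvä et al. 2021; Kivva et al. 2022). Kivva et al. explicitly set aside the case of more latent than observed coordinates. The closest results for dynamics are those of Balsells-Rodas, Wang and Li (2024) and Tolle et al. (2026). They reach affine identifiability for nonlinear Gaussian transitions, again under injectivity assumptions, which no continuous scalar emission can satisfy when $d\ge2$. Wu (2026) allows non-injective piecewise affine decoders under a Gaussian mixture prior. Allman, Matias and Rhodes (2009) treat finite hidden state spaces, and Hu and Shum (2012) assume injectivity of certain conditional expectation operators.

Two ideas behind Theorem 2 have earlier sources. The use of extreme observations to remove a nonlinear effect is known in econometrics as identification at infinity (Chamberlain 1986). Growth and analyticity of transforms are established tools for mixtures and deconvolution (Bruni and Koch 1985; Gassiat, Le Corff and Lehéricy 2022). We are not aware of an earlier result that removes the nonlinearity at selected times and keeps it exactly at others.

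## 6 Applications

These are consequences of the theorems; we report no experiments.

**Fitzhugh-Nagumo.** Moretti et al. (2019) observe $V$ in the system
$$
\dot V=V-V^3/3-W+I_{ext},\qquad \dot W=a(bV-cW),
$$
with $a=0.7$, $b=0.8$, $c=0.08$. Take an Euler step $\Delta$, add Gaussian process noise, and hold $V-V^3/3$ constant outside any chosen voltage interval. Then
$$
A=\begin{pmatrix}1&-\Delta\\ \Delta ab&1-\Delta ac\end{pmatrix},\qquad C=(1,0).
$$
The eigenvalues of $A$ are nonreal, and $A$ is stable for $0<\Delta<0.1$. The nonlinearity depends only on $V=Cz$. By Theorem 1(ii), the law of sixteen noisy voltage samples determines the phase portrait up to an affine map, whatever the noise covariances are.

**Lorenz Attractor.** Let $\psi_0$ be the time-$\Delta$ map of the Lorenz flow and let $\upsilon_0$ be any continuous scalar sensor. Choose a minimal linear part and a continuous cutoff $\chi$ of bounded support, equal to one on a ball containing the attractor. Set $f=\chi\cdot(\psi_0-Az)$ and $g=\chi\cdot(\upsilon_0-Cz)$. By Proposition 1(b), the law of 24 observations determines the dynamics, the sensor and both noise covariances. The same construction applies to any continuous nonlinear system.

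**Single Recordings and Spike Counts.** A saturating model is a tight Feller chain with positive transition densities. It therefore has a unique stationary law, and this law is ergodic. The stationary state is a Gaussian vector plus a bounded one, so it has all exponential moments. One infinite stationary recording thus determines the law used in Theorem 1 almost surely.

The theorem also applies to conditionally independent Poisson counts whose rates are a known injective function of $\upsilon(z_t)$. Their joint generating function gives the Laplace transform of the rates, which reduces the problem to the case $\Gamma=0$.

**Variational Objectives.** Let trials of length at least $8d$ come from a model as in Theorem 1, with density $p_*$ and finite entropy. If $\hat{\mathcal Z}\ge0$ is unbiased for $p_\theta(x)$, as in SVO, Jensen's inequality gives
$$
\mathbb E\log\hat{\mathcal Z}\le\mathbb E\log p_*(x)-\mathrm{KL}(p_*\,\|\,p_\theta).
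$$
Let $\theta$ range over a compact family of saturating models of dimension at most $d$, with weakly continuous observation laws. Suppose the population objective tends to $\mathbb E\log p_*(x)$ along a sequence of fits. By Pinsker's inequality every limit point has law $p_*$, so its dynamics are affinely conjugate to the true dynamics.

**Conclusion.** One noisy channel determines saturating latent dynamics of any dimension, apart from explicit degeneracies. The argument uses the behavior of both models at infinity and gives no finite-sample rate. It does not cover ordinary tanh units, which saturate only exponentially, or unbounded nonlinearities. The full classification of equivalent cascades also remains open.

## References

- Allman, E.; Matias, C.; Rhodes, J. 2009. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anderson, B. D. O. 1969. The inverse problem of stationary covariance generation. *J. Stat. Phys.* 1.
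- Balsells-Rodas, C.; Wang, Y.; Li, Y. 2024. On the identifiability of switching dynamical systems. *ICML*.
- Bruni, C.; Koch, G. 1985. Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* 13.
- Chamberlain, G. 1986. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32.
- Faurre, P. 1976. Stochastic realization algorithms. In *System Identification: Advances and Case Studies*.
- Gassiat, É.; Le Corff, S.; Lehéricy, L. 2022. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.
- Ghahramani, Z.; Roweis, S. 1999. Learning nonlinear dynamical systems using an EM algorithm. *NIPS 11*.
- Hälvä, H.; et al. 2021. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*.
- Hess, F.; Monfared, Z.; Brenner, M.; Durstewitz, D. 2023. Generalized teacher forcing for learning chaotic dynamics. *ICML*.
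- Ho, B. L.; Kalman, R. E. 1966. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14.
- Hu, Y.; Shum, M. 2012. Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.
- Khemakhem, I.; Kingma, D.; Monti, R.; Hyvärinen, A. 2020. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Kivva, B.; Rajendran, G.; Ravikumar, P.; Aragam, B. 2022. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.
- Moretti, A. K.; Wang, Z.; Wu, L.; Drori, I.; Pe'er, I. 2019. Particle smoothing variational objectives. arXiv:1909.09734.
- Sauer, T.; Yorke, J.; Casdagli, M. 1991. Embedology. *J. Stat. Phys.* 65.
- Stark, J.; Broomhead, D.; Davies, M.; Huke, J. 2003. Delay embeddings for forced systems II: stochastic forcing. *J. Nonlinear Sci.* 13.
- Takens, F. 1981. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898.
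- Tolle, H. M.; Balsells-Rodas, C.; Wang, Y.; Mediano, P. A. M.; Nejatbakhsh, A. 2026. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Wieck-Sosa, M.; Shalizi, C. R. 2026. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.
- Wu, P. 2026. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182.

# Supplementary Material

## Appendix A. Proof of Theorem 2

**Lemma 1.**

*(a) If $h$ is saturating, so is $h^m$. It is invariant under translations along $m$, and under every translation that leaves $h$ invariant.*

*(b) Let $F$ be entire, with $|F(R)|\le ce^{k|R|}$ on $\mathbb C$. If $F$ is negligible on the positive real axis, then $F=0$.*

*Proof.* (a) The function $h^m$ is the locally uniform limit of $h(\cdot+Rm)$. This gives boundedness, continuity and both invariances. Fix a direction $u$ and choose $\delta>0$ with $\delta|u|\le\rho/2$. Apply (2) to $m$ and to $m+\delta u$. For $|z|$ at most a small multiple of $R$, both $h^m(z+R\delta u)$ and $h^{m+\delta u}(z)$ differ from $h(z+R(m+\delta u))$ by a uniformly negligible amount. Rescaling $R$ gives (2) for $h^m$ in direction $u$.

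(b) This is classical. The transform $\int_0^\infty F(R)e^{-wR}\,dR$ is entire in $w$. By Cauchy's estimates, the series $\sum_jF^{(j)}(0)w^{-j-1}$ converges for $|w|>k$. Termwise integration shows that it equals the transform for real $w>k$, and hence for all $|w|>k$. The transform therefore tends to zero at infinity, and vanishes by Liouville's theorem. So every $F^{(j)}(0)$ is zero. ∎

*Proof of Theorem 2.* The frozen models are saturating by Lemma 1(a).

**Tilting.** By (5),
$$
p_s\cdot z_s=p_{s+1}\cdot\big(z_{s+1}-f_s(z_s)-\varepsilon_s\big)+\tau_s\big(x_s-g_s(z_s)-\eta_s\big).
$$
Summing over $s$ and using $p_1=0$ gives $\tau\cdot x=\ell+D$, where
$$
\ell=\sum_s(p_{s+1}\cdot\varepsilon_s+\tau_s\eta_s),\qquad D=\sum_s\big(p_{s+1}\cdot f_s(z_s)+\tau_sg_s(z_s)\big).
$$
We have $|D|\le\beta$ for a constant $\beta$ depending only on $\tau$, $A$, $C$ and the sup norms of the $h_s$. The same identity with $h=0$ shows that the centered Gaussian $\ell$ has variance $v=\operatorname{Var}(\tau\cdot X_{1:n})$.

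Weighting by $e^{R\ell-R^2v/2}$ shifts $\varepsilon_s$ by $RQp_{s+1}$ and $\eta_s$ by $R\Gamma\tau_s$. Put $\mu_s=Cm_s+\Gamma\tau_s$. The shifted state is $Rm_s+z_s^R$ and the shifted output is $R\mu_s+x_s^R$, where $z_1^R=z_1$ and
$$
z^R_{s+1}=Az^R_s+f_s(z^R_s+Rm_s)+\varepsilon_s,\qquad x^R_s=Cz^R_s+g_s(z^R_s+Rm_s)+\eta_s.
$$
Let $D^R$ be the corresponding value of $D$. For every $\kappa\in\mathbb R^n$,
$$
\mathbb E\,e^{R\tau\cdot x+i\kappa\cdot x}=e^{R^2v/2+iR\kappa\cdot\mu}\;\mathbb E\,e^{RD^R+i\kappa\cdot x^R}. \tag{7}
$$
The left side is the same for both models. At $\kappa=0$ its logarithm is $R^2v/2+O(R)$, so $v=v'$.

**Comparison with the frozen model.** Write $z^\infty,x^\infty,D^\infty$ for the quantities in the frozen model, and set
$$
e_R=\sum_s\mathbb E\,\big|h_s(z_s^\infty+Rm_s)-h_s^{m_s}(z_s^\infty)\big|.
$$
Each $z_s^\infty$ is the sum of a linear image of $z_1$, a Gaussian vector and a bounded vector. Hence $\Pr(|z^\infty_s|>\rho R)$ is negligible for every $\rho>0$. By (2), $e_R$ is negligible.

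The total variation distance between two Gaussians of covariance $Q$ is at most a constant times the distance between their means. Couple $z^R$ and $z^\infty$ maximally, one step at a time, and use the same $\eta$. The paths differ with probability $O(e_R)$. The expectation of $|D^R-D^\infty|+|x^R-x^\infty|$ over the event that they agree is also $O(e_R)$. With
$$
M(R)=\mathbb E\,e^{RD^\infty+i\kappa\cdot x^\infty},
$$
we obtain, for fixed $\kappa$,
$$
\big|\mathbb E\,e^{RD^R+i\kappa\cdot x^R}-M(R)\big|=O\big((1+R)e^{\beta R}e_R\big).
$$
This bound is negligible.

**Return to $R=0$.** By (7) and $v=v'$, the function
$$
F(R)=e^{iR\kappa\cdot\mu}M(R)-e^{iR\kappa\cdot\mu'}M'(R)
$$
is negligible. It is entire of exponential type because $D^\infty$ and $D'^\infty$ are bounded. Lemma 1(b) gives $F(0)=0$. Since $\kappa$ is arbitrary, the frozen models have the same characteristic function. ∎

## Appendix B. The Linear Part

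Let $\mathcal O$ have rows $C,CA,\dots,CA^{d-1}$, and let $\mathcal K$ have columns $PC^\top,\dots,A^{d-1}PC^\top$. Then
$$
(r_{i+j-1})_{i,j=1}^d=\mathcal OA\mathcal K,\qquad (r_{i+j})_{i,j=1}^d=\mathcal OA^2\mathcal K. \tag{8}
$$
Minimality therefore says that $\mathcal O$, $A$ and $\mathcal K$ are invertible.

**Lemma 2.** *In the setting of Theorem 1, $r_k'=r_k$ for all $k$, and $d'=d$. After a linear change of coordinates in the second model,*
$$
A'=A,\qquad C'=C,\qquad CP'=CP,\qquad \Gamma'=\Gamma. \tag{9}
$$

*Proof.* Let $\pi(\omega)=\sum_k\pi_k\omega^k$ be the product of the characteristic polynomials of $A$ and $A'$. Its degree is at most $2d$. For any polynomial $q$ of degree at most $2d$, the coefficient vector of $\pi q$ has length at most $4d+1\le8d$. By Cayley–Hamilton it is null for both models. The variance identity in Theorem 2 shows that the stationary processes $\sum_k\pi_kX_{t+k}$ and $\sum_k\pi_kX'_{t+k}$ have equal autocovariances up to lag $2d$.

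At time $t$, each of these processes depends only on the noises at times $t,\dots,t+2d$, so all later autocovariances vanish. Their spectral densities thus coincide. Dividing by $|\pi|^2$ gives $r'=r$.

The second matrix in (8) has rank $d$ and factors through $\mathbb R^{d'}$. Hence $d'=d$, and $\mathcal O',A',\mathcal K'$ are invertible. Put $B=\mathcal O^{-1}\mathcal O'$. Then $C'=CB$, and (8) gives $A\mathcal K=BA'\mathcal K'$ and $A^2\mathcal K=BA'^2\mathcal K'$. It follows that $A=BA'B^{-1}$ and $\mathcal K=B\mathcal K'$. In the coordinates $Bz'$, these give the first three identities in (9). The last follows from $r_0'=r_0$. ∎

**Lemma 3.** *Let the linear part be minimal. If $CA^ka=CP(A^\top)^{-k}b$ for $2d$ consecutive integers $k$, then $a=b=0$.*

*Proof.* The difference of the two sides satisfies a monic linear recurrence of order $2d$, so it vanishes for all larger $k$. The left side tends to zero as $k\to\infty$. Collecting $d$ consecutive values of the right side gives $\mathcal K^\top(A^\top)^{-k}b\to0$. Since $\mathcal K$ is invertible and $A$ is stable, $b=(A^\top)^k(A^\top)^{-k}b\to0$. So $b=0$, and invertibility of $\mathcal O$ and $A$ gives $a=0$. ∎

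We also record the covariance sequences
$$
c_k(s,\zeta):=\operatorname{Cov}(X_k,\zeta\cdot Z_s)=
\begin{cases}CP(A^\top)^{s-k}\zeta,&k\le s,\\ CA^{k-s}P\zeta,&k\ge s.\end{cases} \tag{10}
$$
For null $\tau$ we have $\tau\cdot X=\ell$, and (5) gives $m_s=\operatorname{Cov}(Z_s,\ell)$. Therefore
$$
\zeta\cdot m_s(\tau)=\sum_k\tau_k\,c_k(s,\zeta). \tag{11}
$$
Under (9) the two models have the same null vectors. Taking $\zeta=C^\top$ in (11) shows that
$$
Cm'_s(\tau)=Cm_s(\tau). \tag{12}
$$

## Appendix C. Proof of Theorem 1

Assume (9) from now on. Both linear parts are then minimal, so the next lemma also applies with the models exchanged. Set
$$
n=8d,\qquad t=6d,\qquad I=\{2d,\dots,7d\},\qquad I_0=\{2d,\dots,4d-1\},
$$
$$
U=\{\tau\in\mathbb R^n:\ p_1(\tau)=0,\ m_t(\tau)=0\},\qquad E_s=m'_s(U)^\perp .
$$
Freeze both models successively along the vectors of a basis of $U$, and call the resulting nonlinearities $h_s$ and $h'_s$. By Theorem 2 the frozen models have the same observation law.

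By Lemma 1(a), $h_s$ is invariant along $m_s(U)$. Likewise $h'_s(z)$ depends only on $L_sz$, where the rows of $L_s$ form a basis of $E_s$.

Let $Y(z)\in\mathbb R^I$ be the output of the first frozen model when it is started from $z$ at time $2d$ and run without noise. Define $Y'$ in the same way. For $j\in\mathbb Z$ put $P_j=A^jP(A^\top)^j$. These matrices are strictly decreasing, since $P_j-P_{j+1}=A^jQ(A^\top)^j\succ0$.

**Lemma 4.**

*(a) For $s\in I\setminus\{t\}$, $m_s(U)=\mathbb R^d$, so $h_s$ is constant. Also $h_t=h$.*

*(b) For $s\in I$, $E_s\subseteq\ker(P'-P_{s-t})$. Moreover $\sum_{s\in I}\dim E_s\le d$, and $E_s=0$ for $s\in I_0$.*

*(c) There is $y\in\mathbb R^d$ such that $Y(z)=Y'(z+y)$ for all $z$.*

*Proof of (a) and (b).* Let $s\in I$ and $\zeta\in E_s$. The functional $\tau\mapsto\sum_k\tau_kc'_k(s,\zeta)$ vanishes on $U$, so it is a combination of the functionals that define $U$. By (11), there are $\zeta^\circ,a\in\mathbb R^d$ with
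$$
c'_k(s,\zeta)=c_k(t,\zeta^\circ)+CA^ka\qquad(1\le k\le n).
$$
Take $k=1,\dots,2d$. Then (10), the identity $CP'=CP$ and Lemma 3 give $a=0$ and $\zeta^\circ=(A^\top)^{s-t}\zeta$. Next take $k=7d+1,\dots,8d$ and use invertibility of $\mathcal O$. Altogether,
$$
\zeta^\circ=(A^\top)^{s-t}\zeta,\qquad c'_k(s,\zeta)=c_k(t,\zeta^\circ),\qquad P'\zeta=A^{s-t}P\zeta^\circ=P_{s-t}\zeta. \tag{13}
$$

Each ordered eigenvalue of $P'-P_j$ is strictly increasing in $j$, so it vanishes for at most one $j$. The dimensions of the kernels therefore sum to at most $d$.

If $s\in I_0$, the middle identity of (13) reads $CA^{k-s}P'\zeta=CP(A^\top)^{t-k}\zeta^\circ$ for $s\le k\le t$. This range contains more than $2d$ integers, so Lemma 3 gives $\zeta=0$. This proves (b).

The same computation with the first model in both roles gives $m_s(U)^\perp\subseteq\ker(P-P_{s-t})$, which is zero for $s\ne t$. Finally, $m_t(U)=0$ gives $h_t=h$. This proves (a).

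*Proof of (c).* We proceed in three steps.

**Step 1: separate the linear evolution.** For $s\ge2d$, let $(\bar z_s,\bar x_s)$ follow the linear recursion, driven by the noises of the first frozen model, from $\bar z_{2d}=z_{2d}$. Define $(\bar z'_s,\bar x'_s)$ likewise from $\bar z'_{2d}=z'_{2d}-y$, with $y$ to be chosen. The difference $\delta_s=z'_s-\bar z'_s$ satisfies
$$
\delta_{2d}=y,\qquad \delta_{s+1}=A\delta_s+f'_s(\bar z'_s+\delta_s),\qquad x'_s-\bar x'_s=C\delta_s+g'_s(\bar z'_s+\delta_s). \tag{14}
$$
This recursion depends on $\bar z'$ only through $\xi'=(L_s\bar z'_s)_{s\in I}$. So $x'_I=\bar x'_I+H'(\xi')$ for a bounded continuous function $H'$.

By (a), the corresponding recursion in the first model depends only on $w=A^{-4d}\bar z_t$. So $x_I=\bar x_I+H(w)$ for a bounded continuous function $H$.

Write $Oz=(CA^{s-2d}z)_{s\in I}$ and $\Lambda z=(L_sA^{s-2d}z)_{s\in I}$. Running the same recursions without noise gives
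$$
Y(z)=Oz+H(z),\qquad Y'(z+y)=Oz+H'(\Lambda z). \tag{15}
$$
On the coordinates $I_0$, both $H$ and $H'$ are constant. Call these constants $b$ and $b'$.

**Step 2: match the linear evolutions.** We claim that, for suitable $y$, we have $b=b'$ and
$$
(\bar x_I,\Lambda w)\overset{\text{law}}=(\bar x'_I,\xi'). \tag{16}
$$
Each side is the image of its initial linear state under the same map $J=(O,\Lambda)$, plus an independent centered Gaussian vector.

Suppose for a moment that those initial states were $\mathcal N(0,P)$ and $\mathcal N(0,P')$. Then the two sides would have a common covariance $\Sigma$. The output blocks agree because $r'=r$, and the cross blocks agree by (13). For the remaining block, let $\zeta\in E_s$ and $\tilde\zeta\in E_{\tilde s}$ with $s\le\tilde s$. Then (13) gives
$$
\operatorname{Cov}(\tilde\zeta\cdot Z'_{\tilde s},\zeta\cdot Z'_s)=\tilde\zeta^\top A^{\tilde s-s}P'\zeta=(\tilde\zeta^\circ)^\top P\zeta^\circ=\operatorname{Cov}(\tilde\zeta^\circ\cdot Z_t,\zeta^\circ\cdot Z_t).
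$$

With the actual initial states, the characteristic functions of the two sides of (16) are therefore $\vartheta(J^\top\kappa)e^{-\kappa^\top\Sigma\kappa/2}$ and $\vartheta'(J^\top\kappa)e^{-\kappa^\top\Sigma\kappa/2}$, where
$$
\vartheta(p)=e^{p^\top Pp/2}\,\mathbb Ee^{ip\cdot\bar z_{2d}},\qquad \vartheta'(p)=e^{p^\top P'p/2}\,\mathbb Ee^{ip\cdot\bar z'_{2d}}.
$$
Let $O_0$ consist of the rows of $O$ in $I_0$. Equality of the laws of $x_{I_0}$ and $x'_{I_0}$ says that
$$
\vartheta(O_0^\top\kappa)e^{i\kappa\cdot b}=\vartheta'(O_0^\top\kappa)e^{i\kappa\cdot b'}\qquad(\kappa\in\mathbb R^{I_0}).
$$
Taking $\kappa\in\ker O_0^\top$ shows that $b-b'$ lies in the range of $O_0$. By (14), adding $y_*$ to $y$ adds $O_0y_*$ to $b'$. We may thus choose $y$ so that $b=b'$. Since $O_0^\top$ is onto, $\vartheta=\vartheta'$ for this choice, and (16) follows.

**Step 3: remove the noise.** By (16) and equality of the observation laws,
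$$
\bar x_I+H(w)\overset{\text{law}}=\bar x_I+H'(\Lambda w).
$$
Let $z^0=\bar z_t-A^{4d}\bar z_{2d}$. This is a nondegenerate Gaussian vector independent of $\bar z_{2d}$. Gaussian regression gives
$$
\bar x_I=O\bar z_{2d}+Vz^0+N,
$$
with $N$ Gaussian and independent of $(\bar z_{2d},z^0)$. The vector $w$ is a function of $(\bar z_{2d},z^0)$, and the characteristic function of $N$ has no zeros. We can therefore cancel $N$:
$$
O\bar z_{2d}+Vz^0+H(w)\overset{\text{law}}=O\bar z_{2d}+Vz^0+H'(\Lambda w). \tag{17}
$$

For $k\in I_0$, row $k$ of $V\operatorname{Var}(z^0)$ is
$$
CP(A^\top)^{t-k}-CA^{k-2d}P(A^\top)^{4d}.
$$
By Lemma 3, the $I_0$ coordinates of $O\bar z_{2d}+Vz^0$ are thus an injective linear function of $(\bar z_{2d},z^0)$. Since $b=b'$, one and the same affine map recovers $(\bar z_{2d},z^0)$ from either side of (17).

It follows that $(w,H(w))$ and $(w,H'(\Lambda w))$ have the same law, so $H(w)=H'(\Lambda w)$ almost surely. The vector $w$ has a positive density and both functions are continuous. Hence $H=H'\circ\Lambda$, and (15) gives (c). ∎

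*Proof of Theorem 1.* Let $W$ send $(f,g)\in\mathbb R^{d+1}$ to the vector in $\mathbb R^I$ that is zero before time $t$ and equals $(g,Cf,\dots,CA^{d-1}f)$ at times $t,\dots,t+d$. This map is injective. By Lemma 4(a),
$$
Y(z)=Oz+\text{const}+W\,h(A^{4d}z+\text{const}). \tag{18}
$$

**Case (i): the second frozen model is nonlinear only at time $t$.** By (15), (18) and Lemma 4(c), $h$ is obtained from $H'\circ\Lambda$ by an invertible affine change of its argument and an affine map of its values.

If $\Lambda$ had a kernel, $h$ would be invariant along some direction. It would then be constant if $d=1$, and a cascade with $G=0$ if $d\ge2$. So $\Lambda$ is injective. By Lemma 4(b) it has at most $d$ rows, so $\xi=\Lambda z$ is a system of linear coordinates.

Suppose that at least two of the spaces $E_s$, $s\in I$, are nonzero. Let $j$ be the first such time, let $u=\xi_j$, and let $v$ collect the later blocks of $\xi$. In (14), the output corrections up to time $j$ and the vector $\delta_{j+1}$ are bounded continuous functions of $u$. For $s>j$ write
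$$
\delta_s=A^{s-j-1}\delta_{j+1}(u)+\tilde\delta_s,\qquad K_s(u)=L_sA^{s-j-1}\delta_{j+1}(u).
$$
Then $\tilde\delta_{j+1}=0$ and $\tilde\delta_{s+1}=A\tilde\delta_s+f'_s$, where the value of $h'_s$ depends only on $\xi_s+K_s(u)+L_s\tilde\delta_s$. By induction, $\tilde\delta_s$ and this value are bounded continuous functions of $v+K(u)$. Thus $H'(u,v)=F(u)+G(v+K(u))$, and $h$ is a cascade. This contradicts (i).

Consequently $E_s=\mathbb R^d$ for a single $s$, and $P'=P_{s-t}$. The number $CP_jC^\top$ is strictly decreasing in $j$, and $CP'C^\top=CP_0C^\top$ by (9). So $s=t$ and $P'=P$. This gives $Q'=Q$, and hence $m'_s=m_s$ for all $s$. By Lemma 4(a), $h'_t=h'$ and $h'_s$ is constant for $s\in I\setminus\{t\}$.

**Case (ii): the same conclusion.** Apply Lemma 4 with the models exchanged, and call the corresponding subspace $U'$. The second frozen model then has $h'_t=h'$ and constants at the other times in $I$.

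By (12), $Cm_t$ vanishes on $U'$, whereas $Cm_s$ does not vanish on $U'$ for $s\in I\setminus\{t\}$. Since $h$ is a function of $Cz$, Lemma 1(a) shows that the first frozen model has $h_t=h$ and constants at the other times in $I$.

**Both cases: identifying the nonlinearity.** Formula (18) now holds for both models. Lemma 4(c) and a left inverse of $W$ give
$$
h'=h(\cdot+y_0)+\text{const}
$$
for some $y_0$. Translating the second model's coordinates by a vector $e$ replaces $(f',g')$ with
$$
\big(f'(\cdot-e)+e-Ae,\ \ g'(\cdot-e)-Ce\big).
$$
Since $1$ is not an eigenvalue of $A$, we can choose $e$ so that
$$
h'=h(\cdot+y_1)+(0,\gamma)
$$
for some $y_1\in\mathbb R^d$ and $\gamma\in\mathbb R$.

Apply Lemma 4 once more, in these coordinates and with the models in their original order. In case (i) we have $m'_s=m_s$. In case (ii) we have (12), and both nonlinearities are functions of $Cz$. In either case the frozen nonlinearities satisfy $h'_s=h_s(\cdot+y_1)+(0,\gamma)$. So $h'_t=h'$, and at the other times in $I$ the two constants differ by $(0,\gamma)$.

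The first $d+1$ coordinates of $Y(z)=Y'(z+y)$ now read
$$
CA^ky+\gamma=0\qquad(0\le k\le d).
$$
Combine these equations with the coefficients of the characteristic polynomial $\chi_A$. This gives $\chi_A(1)\gamma=0$, so $\gamma=0$, and then $y=0$.

The two noise-free runs therefore reach the same state at time $t$, and this state ranges over all of $\mathbb R^d$. They also use the same constants afterwards. Their outputs at times $t,\dots,t+d$ give $Wh=Wh'$, so $h=h'$.

Thus $\psi'=\psi$ and $\upsilon'=\upsilon$ in the present coordinates. Undoing the translation and the linear change of Lemma 2 gives the map $T$. In case (i), the identity $Q'=Q$ becomes $Q=BQ'B^\top$. ∎

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.*

(a) By (8), the determinant in (3) is $\det\mathcal O\,(\det A)^2\det\mathcal K$, a rational function of $A$. The first two factors are nonzero polynomials. For the third, choose $A_0$ for which $QC^\top$ is a cyclic vector, and let $A=\delta A_0$ with $\delta\to0$. Then $P\to Q$, so $\delta^{-d(d-1)/2}\det\mathcal K$ has a nonzero limit. The product therefore vanishes only on a null set.

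If $d=2$ and the eigenvalues are nonreal, then $A$ is invertible and every nonzero real vector is cyclic for both $A$ and $A^\top$. All three factors are then nonzero.

(b) Clearly $h$ is not constant. Suppose (4) holds. Letting $|v|\to\infty$ shows that $G$ tends to $-F(u)$ at infinity for every $u$, so $F$ is constant. Then $\sup_v|h(u,v)|$ does not depend on $u$. Letting $|u|\to\infty$ gives $h=0$, a contradiction.

(c) Again $h$ is not constant. Suppose (4) holds, and call unit $i$ a $v$-unit if $w_i\cdot z$ does not depend on $u$. Send $u$ to infinity along a ray on which all the other units saturate. Pass to a subsequence on which $F(u)$ and $K(u)$ converge. This shows that a translate of $G$ is a continuous function of the $v$-units.

Among the $d+1$ given units, at most $k$ depend on $u$ alone and at most $d-k$ on $v$ alone. So one of them, say unit 1, depends on both. Take $m=(m_u,m_v)$ as in the definition of activity. Then $h^m$ is a nonconstant function of $w_1\cdot z$, so $h^m(0,v)$ depends on $v$. On the other hand,
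$$
h\big((0,v)+Rm\big)=F(Rm_u)+G\big(v+Rm_v+K(Rm_u)\big).
$$
Every $v$-unit saturates along $m$, and $K$ is bounded. The limit of the right side is therefore independent of $v$, a contradiction. ∎

*Proof of Proposition 2.* Start the stationary model at time $0$, and split its noise as
$$
\varepsilon_t=\varepsilon_t^\perp+e\,\alpha_t,\qquad \alpha_t=\frac{\zeta\cdot\varepsilon_t}{\zeta\cdot e}.
$$
Since $Q\zeta=e$, the two parts are independent. The covariance of $\varepsilon_t^\perp$ is $Q-ee^\top/(\zeta\cdot e)$, and its kernel is spanned by $\zeta$. The variables $\varepsilon'_t=\varepsilon_t^\perp+Ae\,\alpha_{t-1}$ are thus independent Gaussians with covariance
$$
Q'=Q+\frac{Ae(Ae)^\top-ee^\top}{\zeta\cdot e}.
$$
This matrix is positive definite because $\zeta\cdot Ae\ne0$. It differs from $Q$ because stability excludes $Ae=\pm e$.

(a) Put $z'_t=Az_{t-1}+\varepsilon^\perp_{t-1}$. Then $\zeta\cdot z'_t=\zeta\cdot Az_{t-1}$, so $z_t=z'_t+u\,\sigma(\zeta\cdot z'_t)+e\,\alpha_{t-1}$. Using $Ce=0$,
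$$
z'_{t+1}=Az'_t+Au\,\sigma(\zeta\cdot z'_t)+\varepsilon'_t,\qquad x_t=Cz'_t+Cu\,\sigma(\zeta\cdot z'_t)+\eta_t.
$$
This emission is not affine, while the original one is linear. No affine map relates them.

(b) Put $z'_t=z_t-e\,\alpha_{t-1}$. Then $Cz'_t=Cz_t$, so $h(z'_t)=h(z_t)$. Hence $z'_{t+1}=\psi(z'_t)+\varepsilon'_t$ and $x_t=\upsilon(z'_t)+\eta_t$. If the linear part is minimal, no change of coordinates accounts for $Q'\neq Q$. Indeed, the linear part $B$ of a conjugacy would satisfy $AB=BA$ and $CB=C$, which force $B$ to be the identity.

In both constructions $z'_1$ is a function of $z_0$ and $\varepsilon_0^\perp$. It is independent of $(\varepsilon'_t,\eta_t)_{t\ge1}$ and has all exponential moments, so the new model is saturating. ∎
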